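# A Conditional Exponential Gap between Efficient Active and Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when label queries give a learner a computational advantage over random labels. Each example has $n$ views over an alphabet of size $s$. All but $k$ views determine the label, and these views link the unlabeled data into a few clusters. At constant accuracy, $O(k\log n)$ random labels suffice given unlimited time, and a polynomial-time active learner needs only $O(k\log s)$ labels from a polynomial-size pool.

Now let $n$ be a small power of $s$ and let $k\le\sqrt n$ be unbounded. Assume that juntas cannot be learned in fixed polynomial time. Then every polynomial-time semi-supervised learner, proper or not, needs nearly $s$ labels, which is as many as it would need without unlabeled data. One round of queries lowers this to about $\sqrt s$, and no further substantial gain is possible before $\Omega(k)$ rounds. For polynomially large $k$, the same bounds follow from the hardness of learning automata. Finally, we show that no advantage beyond a factor $1/\epsilon$ can arise when the assumption on the data survives subsampling.

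## 1. Introduction

Unlabeled data is useful when the target function is related to the data distribution in a known way. The learner can then discard the hypotheses that lack this relation, and a few labels select among the rest (Balcan & Blum, 2010). The selection step is often a hard combinatorial problem, so the saving in labels may be out of reach of efficient algorithms.

Balcan, Berlind, Ehrlich and Liang (2013) proposed that active learning can remove this obstacle. For two-sided disjunctions, they showed that finding a consistent and compatible hypothesis is NP-hard, and they gave an efficient algorithm that uses label queries. They asked for further examples, and for an account of when queries have this effect.

Their hardness result concerns one form of hypothesis, and does not bound the number of labels needed by an efficient learner with unrestricted output. It leaves the main question open. Under a natural regularity assumption, can queries save many labels for purely computational reasons?

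In this paper we show that they can, under standard hardness assumptions, and that the saving can be exponential. The regularity assumption is the rote-learning form of co-training (Blum & Mitchell, 1998), with some unreliable views. An example has $n$ views, each taking one of $s$ values. Every view determines the label, except for $k$ unknown ones. Examples that agree on a reliable view are linked, and the links divide the unlabeled data into $T$ clusters.

Fix a small $\eta>0$ and constant accuracy and confidence. Let $T=2$, $n=\lfloor s^{2\eta}\rfloor$ and $k\le s^\eta$, and let the unlabeled pool have size $s^3$. We prove the following bounds on the number of labels.

| Time | Access to labels | Sufficient | Necessary |
|---|---|---|---|
| unlimited | random labels | $O(k\log s)$ | |
| polynomial | random labels | $O(s)$ | $s^{1-5\eta}$ |
| polynomial | from $1$ to $\eta k/3$ rounds of queries | $\tilde O(s^{1/2+6\eta})$ | $s^{1/2-3\eta}$ |
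| polynomial | $\lceil 3/\eta\rceil k$ rounds | $O(s^{2\eta})$ | |
| polynomial | $O(k\log s)$ rounds | $O(k\log s)$ | |

The upper bounds are unconditional. The lower bounds hold for every efficiently computable $k=k(s)\to\infty$ if juntas are hard to learn, and for $k=\lfloor s^\eta\rfloor$ if finite automata are. They allow any efficiently evaluable hypothesis, and they hold even if the learner is given the unlabeled distribution exactly.

For bounded $k$, the first row can be achieved in polynomial time. So under the junta assumption, the advantage of queries appears as soon as $k$ tends to infinity. As $\eta\to0$, the label exponent of efficient learners takes the three values $1$, $1/2$ and $0$, and the last transition occurs at $\Theta_\eta(k)$ rounds. None of these transitions has a statistical cause, since random labels already carry enough information.

We also give a general limit on such gaps. Suppose an assumption on the data remains true for every subsample. Then an efficient active learner with $q$ labels and excess error $\epsilon$ gives an efficient supervised learner with $\lceil q/\epsilon\rceil$ labels and excess error $2\epsilon$. A large computational advantage therefore needs an assumption, such as connectivity, that subsampling destroys.

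**Discussion:** A passive learner must decide which views to distrust so that oppositely labeled examples become disconnected. A single view supplies links in many parts of the data, so it acts as a switch shared by many wires. The graph can therefore evaluate a branching program whose input is the set of unreliable views, and random labels show only the program's outputs. An active learner can follow a path from a positive example to a negative one and find the link where the label changes. This reads one switch directly.

A separation could also be obtained by writing a secret key into a few rare examples, but one batch of queries would then recover the key. Our bound for few rounds excludes this explanation, because the learner may query any example. We hide the informative examples at a secret address, and each round reveals only a limited part of the route to it.

**Related work:** Gaps between statistical and efficient sample size in supervised learning were proved by Decatur et al. (1999), Servedio (2000), Daniely et al. (2013) and Blanc et al. (2025). Azar & Nadler (2024) give low-degree evidence for a semi-supervised gap. Membership queries can make hard classes tractable (Angluin, 1987; Kearns & Valiant, 1994), but they reach points outside the data. A learner with a polynomial-size pool can be simulated by labeling the whole pool, so its advantage must be measured in labels. Ashtiani et al. (2016) show that a few same-cluster queries make an NP-hard clustering problem easy. Canonne & Gur (2018) prove a hierarchy of adaptivity for property testing, which is information-theoretic. We know of no earlier representation-independent separation of the kind in the table.

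Our algorithms use familiar tools. Search along a path comes from Balcan et al. (2013) and also underlies the method of Dasarathy et al. (2015). Classification by minimum cuts is due to Blum & Chawla (2001). The consistency problem behind our lower bounds is a form of minimum label cut (Zhang et al., 2011). Our reductions follow the prediction-preserving approach of Pitt & Warmuth (1990), and the hidden address adapts pointer chasing (see Nisan & Wigderson, 1993). Limits on the value of queries in distribution-free learning appear in Kulkarni et al. (1993) and Feldman (2009).

## 2. Preliminaries and Notation

Let $D$ be a distribution on $X=[s]^n$, let $f:X\to\{-1,1\}$ be the target, and write $\mathsf{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$. The coordinates are called *views*. View $j$ is *reliable* if $x_j$ determines $f(x)$ on the support of $D$. The set $B^*$ of unreliable views is unknown and has size at most $k$, where $1\le k<n$.

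With one Boolean variable for each value of each view, the target is a two-sided disjunction in the sense of Balcan et al. (2013). It can have $ks$ non-indicators, and their label bounds are linear in that number.

The learner receives a pool $U$ of $N$ independent examples from $D$. A *random label* is the label of an independently and uniformly chosen position of $U$. A *semi-supervised learner* receives only random labels. An *$r$-round learner* first receives random labels and then submits $r$ batches of queries to $U$, each of which may depend on earlier answers. Both kinds of label count toward its total.

A *table* is a hypothesis that depends on a single view. There are at most $n2^s$ tables and one of them is correct. Hence $O((s+\log(n/\delta))/\epsilon)$ labels suffice in polynomial time without any unlabeled data.

### 2.1. The View Graph

For $B\subsetneq[n]$, the *view graph* $G_B(U)$ has the examples of $U$ as vertices. Two examples are joined by an edge of color $j\notin B$ if they agree on view $j$. An edge is *violated* if its ends have different labels, in which case its color lies in $B^*$.

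A labeling of $U$ that is constant on the components of $G_B(U)$ extends to a table on any view outside $B$. We assign $-1$ to values that do not occur in $U$.

Our upper bounds use the following condition, in which $T$ is known to the learner:

$$
N\ge \frac8\epsilon\Big(s+\ln\frac n\delta\Big),\qquad \Pr\big[G_{B^*}(U)\text{ has more than }T\text{ components}\big]\le\delta. \tag{1}
$$

**Lemma 1.** *(a) Under (1), with probability at least $1-\delta$, every table that mislabels at most an $\epsilon/2$ fraction of $U$ has error at most $\epsilon$.*

*(b) Fix $U$ and a set $H$ of labelings of $U$, and then draw at least $\frac2\epsilon\ln\frac{|H|}\delta$ random labels. With probability at least $1-\delta$, every member of $H$ that agrees with them mislabels at most an $\epsilon/2$ fraction of $U$.*

*Proof.* By the Chernoff bound, a table with error above $\epsilon$ has pool error at most $\epsilon/2$ with probability at most $e^{-N\epsilon/8}$. A labeling with pool error above $\epsilon/2$ agrees with $m$ random labels with probability at most $e^{-m\epsilon/2}$. Union bounds give both claims. □

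### 2.2. Hardness Assumptions

A *predictor* for a concept class receives labeled examples from an arbitrary distribution on $\{0,1\}^\lambda$, followed by a fresh example. It must predict the fresh label with probability at least $2/3$, taken over the examples and its own coins. By boosting, this is equivalent to PAC learning with unrestricted hypotheses, up to polynomial overhead (Schapire, 1990; Haussler et al., 1991).

**Assumption J.** There is no constant $c$ such that, for every $\ell$, the functions of $\ell$ out of $\lambda$ Boolean variables have a predictor running in time $O_\ell(\lambda^c)$.

**Assumption A.** Deterministic automata with $\lambda$ states, on inputs of length $\lambda$, have no polynomial-time predictor.

The use of juntas as a source of hardness goes back to Blum et al. (1993). The algorithms of Mossel et al. (2004) and Valiant (2015) take time $\lambda^{\Theta(\ell)}$ even for uniform examples. Assumption A holds unless RSA can be inverted, and Blum integers factored, in randomized polynomial time (Kearns & Valiant, 1994).

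Both lower bounds use the following parameters.

**Setting H.** Fix $\eta\in(0,1/25)$. Let $n=\lfloor s^{2\eta}\rfloor$, and let $k=k(s)\le s^\eta$ be computable in time $\mathrm{poly}(s)$. Suppose that either Assumption J holds and $k(s)\to\infty$, or Assumption A holds and $k(s)=\lfloor s^\eta\rfloor$.

A *two-cluster instance* is a pair $(D,f)$ with at most $k$ unreliable views that meets two conditions. Its support $V$ has at most $s$ points, each of probability at least $s^{-2}$. The graph $G_{B^*}(V)$ has two components. A pool of size $s^3$ contains all of $V$ except with probability $se^{-s}$. So for constant $\epsilon,\delta$ and large $s$, condition (1) holds with $T=2$.

In the lower bounds we give the learner more power. It is told $D$, it receives independent labeled examples, and its queries may go to any point of $V$. Such a learner can simulate any pool of polynomial size by planting its labeled examples at random positions and sampling the rest. We say that it *succeeds* if, for all large $s$ and every two-cluster instance, it outputs with probability at least $9/10$ a polynomial-time evaluable hypothesis of error at most $1/10$.

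## 3. Semi-supervised Learning

We first show that a few random labels carry enough information. We then show that an efficient learner cannot extract it when $k$ is unbounded.

### 3.1. An Efficient Algorithm when $k=O(1)$

The algorithm tries every set $B$ of at most $k$ views. It accepts $B$ if $G_B(U)$ has at most $T$ components and none of them contains random labels of both signs. It then labels each component by the random labels in it, using $-1$ if there are none, and outputs a corresponding table.

**Theorem 1.** *Under (1), this algorithm outputs a hypothesis of error at most $\epsilon$ with probability at least $1-3\delta$, given*
$$\Big\lceil\frac2\epsilon\Big(T+k\ln(n+1)+\ln\frac1\delta\Big)\Big\rceil$$
*random labels. Its running time is $(n+1)^k$ times a polynomial in the size of its input.*

*Proof.* If $G_{B^*}(U)$ has at most $T$ components, then $B^*$ is acceptable, so some set is accepted. The resulting labeling agrees with the random labels. It belongs to a family of at most $(n+1)^k2^T$ labelings that depends only on $U$. Apply both parts of Lemma 1. □

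Finding an acceptable $B$ is an NP search problem. If $\mathrm P=\mathrm{NP}$, the bound of Theorem 1 is achieved efficiently for every $k$. Our lower bounds therefore need some hardness assumption.

### 3.2. Encoding a Program in the Unlabeled Data

A *branching program* is a directed acyclic graph with two sinks, $\oplus$ and $\ominus$. Every other node $v$ reads a variable with $d_v\ge2$ possible values and has one outgoing arc for each value. An assignment $\sigma$ to the variables leads from each node to a sink.

The next lemma turns a program into unlabeled data. The assignment affects only the labels.

**Lemma 2.** *From a branching program one can construct in polynomial time a set $V$ of at most $2+\sum_v d_v^2$ examples over the alphabet $[|V|]$. The number of views is one more than the sum of the domain sizes of the variables. Each example is either a node of the program or an interior point of an arc. For every assignment $\sigma$ there is a labeling $f_\sigma$ of $V$ with the following properties.*

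1. *A node is positive exactly when $\sigma$ leads from it to $\oplus$.*
2. *An interior point has the label of one end of its arc. Which end depends only on the point and on the value of the variable read at the tail.*
3. *There is at most one unreliable view per variable, and $G_{B^*}(V)$ has two components.*

*Proof.* **Construction:** Introduce a color $(\xi,a)$ for each variable $\xi$ and each of its values $a$. Suppose node $v$ reads $\xi$. Replace its arc for value $a$ by a path with one edge of each color $(\xi,a')$, $a'\ne a$. Let $V$ be the resulting vertex set. Node $v$ and the interiors of its arcs contribute $1+d_v(d_v-2)\le d_v^2$ vertices.

There is one view for each color. Its value at a vertex is the name of that vertex's component in the subgraph of that color. One further view holds the name of the vertex itself, so that distinct vertices are distinct examples.

**Labels:** Given $\sigma$, call the colors $(\xi,\sigma(\xi))$ *broken*. The arc that $\sigma$ follows out of a node has no broken edge. Every other arc has exactly one.

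Label the nodes as in property 1. The two ends of a followed arc have the same label, and we give that label to its interior. On any other arc, points before the broken edge get the label of the tail, and points after it get the label of the head. This gives property 2.

**Clusters:** Every unbroken edge joins equal labels. So the view of each unbroken color is reliable, and the extra view is reliable too. In particular, $G_{B^*}(V)$ contains all the unbroken edges. These edges join every interior point to a node and every node to a sink, so there are at most two components. The two sinks have different labels, so there are exactly two. □

We can add views by repeating the extra one.

We apply the lemma to programs that evaluate a concept. For each example $z\in\{0,1\}^\lambda$ we build a program $\Pi_z$ whose *variables describe the concept* $c$. Its start node leads to $\oplus$ exactly when $c(z)=1$.

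- **Juntas.** The variables are $\ell$ indices in $[\lambda]$ and the $2^\ell$ entries of a truth table. The nodes are the binary strings of length at most $\ell$. A string $u$ of length $t<\ell$ reads index number $t+1$, and on value $a$ moves to the string $uz_a$. A string of length $\ell$ reads its truth-table entry. We fix $\ell$ and take $\lambda=\lfloor s^\eta\rfloor$.
- **Automata.** The variables are the $2\lambda$ transitions, with values in $[\lambda]$, and the $\lambda$ acceptance bits. There is a node for each state and each time $0,\dots,\lambda$. It reads the transition for the next letter of $z$, or the acceptance bit at the last time. We take $\lambda=\lfloor k/6\rfloor$.

Use juntas or automata according to which case of Setting H holds. In both cases, for large $s$,

$$
\#\text{variables}\le \frac k2,\qquad \text{sum of domain sizes}\le \frac n3,\qquad \sum_{v\in\Pi_z}d_v^2\le s^{4\eta}. \tag{2}
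$$

Every large $\lambda$ arises from some $s\le\lambda^{O(1/\eta)}$. A predictor that runs in time $\mathrm{poly}(s)$, with exponent independent of $\ell$, therefore contradicts Setting H.

### 3.3. Hardness for Unbounded $k$

We place one copy of the program on each of many examples and put almost all the probability on the start nodes. Random labels are then ordinary labeled examples of the concept.

**Theorem 2.** *In Setting H, no polynomial-time semi-supervised learner succeeds with at most $s^{1-5\eta}$ labels.*

*Proof.* Suppose such a learner exists. Let $q=\lfloor s^{1-5\eta}\rfloor$ and $M=50q$.

**The Instance:** The predictor draws $M-1$ labeled examples and inserts the fresh example at a uniformly random index $i^*$. The resulting sequence $z_1,\dots,z_M$ is i.i.d. and independent of $i^*$.

Form a program from $\Pi_{z_1},\dots,\Pi_{z_M}$, with shared variables and sinks, and apply Lemma 2. Let $x^{(i)}$ be the start node of $\Pi_{z_i}$. Define

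$$
D=\Big(1-\frac1M\Big)\,\mathrm{Unif}\{x^{(1)},\dots,x^{(M)}\}+\frac1M\,\mathrm{Unif}(V). \tag{3}
$$

By (2), $|V|\le Ms^{4\eta}+2\le s$. Every point has probability at least $1/(M|V|)\ge s^{-2}$. If $\sigma$ describes the unknown concept $c$, then $(D,f_\sigma)$ is a two-cluster instance and $f_\sigma(x^{(i)})=c(z_i)$. The predictor can construct $D$ without knowing $c$.

**Prediction Error:** Consider first a run of the learner in which all labels are supplied correctly, and let $h$ be its output. This run is independent of $i^*$. Since $M\ge50$,

$$
\Pr\big[h(x^{(i^*)})\ne c(z_{i^*})\big]\le\frac1{10}+\frac{50}{49}\cdot\frac1{10}<0.21. \tag{4}
$$

**Simulation:** The predictor can supply every random label unless some draw comes from the second term of (3) or equals $x^{(i^*)}$. This happens with probability at most $2q/M=0.04$, and the predictor then answers arbitrarily. Otherwise it answers $h(x^{(i^*)})$. Its error probability is below $1/3$ and its running time is $\mathrm{poly}(s)$, a contradiction. □

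## 4. Active Learning

Queries let the learner find violated edges, and each violated edge exposes an unreliable view. How much this helps depends on the number of rounds.

### 4.1. An Efficient Algorithm for Every $k$

Algorithm 1 draws random labels once. It then removes views until the positive and negative samples are disconnected.

The procedure $\mathrm{Search}_g$ takes a path whose ends have different labels. In one round it queries at most $g-1$ points that divide the path into nearly equal parts. It keeps a part whose ends have different labels, and repeats until one edge remains.

> **Algorithm 1** Removing unreliable views
>
> **Input:** pool $U$, parameters $T,\epsilon,\delta$, integer $g\ge2$
>
> 1. Draw a set $L$ of $\lceil\frac2\epsilon(T+\ln\frac1\delta)\rceil$ random labels, and set $B=\emptyset$.
> 2. While a path in $G_B(U)$ joins oppositely labeled points of $L$, apply $\mathrm{Search}_g$ to a simple such path and add the color of the resulting edge to $B$.
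> 3. Label each component of $G_B(U)$ by its points in $L$, or by $-1$ if it has none.
>
> **Output:** a table extending this labeling

**Theorem 3.** *Under (1), Algorithm 1 runs in polynomial time and outputs a hypothesis of error at most $\epsilon$ with probability at least $1-3\delta$. It uses at most $k\lceil\log_gN\rceil$ rounds, and the number of labels is at most*
$$\Big\lceil\frac2\epsilon\Big(T+\ln\frac1\delta\Big)\Big\rceil+(g-1)\,k\,\lceil\log_gN\rceil .$$

*Proof.* **Queries and Running Time:** Each search takes at most $\lceil\log_gN\rceil$ rounds and ends at a violated edge. The color of that edge lies in $B^*\setminus B$. Hence $B\subseteq B^*$ throughout, and there are at most $k$ searches. All other work consists of graph traversals.

**Generalization Error:** Since $B\subseteq B^*$, every component of $G_B(U)$ is a union of components of $G_{B^*}(U)$. The final labeling is therefore constant on the components of $G_{B^*}(U)$. The family of all such labelings does not depend on $L$, and by (1) it has at most $2^T$ members with probability at least $1-\delta$. The final labeling agrees with $L$, so Lemma 1 applies. □

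For $N=s^3$, the choices $g=\lceil s^\eta\rceil$ and $g=2$ give the last two rows of the table.

### 4.2. One Round of Queries

A single batch of random edge tests detects every view that has many violated edges. The undetected views have few violations, and a minimum cut can absorb them. We first thin the pool, so that the number of edges depends on $s$ and $n$ but not on $N$.

For each pair of views $j<j'$, form the bipartite multigraph between their values, with one edge $(x_j,x_{j'})$ for each $x\in U$. Choose a spanning forest. Let $U'$ consist of all examples used in these forests. Then $|U'|\le n^2s$, and every value that occurs in $U$ also occurs in $U'$.

For each value of view $j$, join the examples of $U'$ having that value by a path. Let $E_j$ be the set of edges on these paths, so that $|E_j|\le n^2s$.

> **Algorithm 2** Learning with one batch of queries
>
> **Input:** pool $U$, parameters $k,T,\epsilon,\delta$
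>
> 1. For each nonempty $E_j$, query both ends of $\lceil n^2\sqrt s\ln\frac n\delta\rceil$ independent random edges.
> 2. Let $B$ be the set of views in which a violated edge was found, and let $\Gamma=(U',\bigcup_{j\notin B}E_j)$.
> 3. Take $\lceil\frac2\epsilon(T+k\sqrt s\ln(n^3s+1)+\ln\frac n\delta)\rceil$ random labels, independent of step 1.
>
> **Output:** among the tables on views outside $B$ that agree with the random labels, one that cuts the fewest edges of $\Gamma$

**Theorem 4.** *Under (1), Algorithm 2 runs in polynomial time, uses one round and $\tilde O((n^3\sqrt s+T)/\epsilon)$ labels, and outputs a hypothesis of error at most $\epsilon$ with probability at least $1-4\delta$.*

*Proof.* **Connectivity:** For $j\notin B$, the examples of $U'$ sharing a value of view $j$ lie in one component of $\Gamma$. Take $x\in U$ and distinct $j,j'\notin B$. The forest for this pair contains a path between the values $x_j$ and $x_{j'}$. The examples along that path show that the two values belong to the same component of $\Gamma$.

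Thus each $x\in U$ is assigned a single component of $\Gamma$, and neighbors in $G_B(U)$ are assigned the same one. Every component is assigned to its own members. So $\Gamma$ has no more components than $G_B(U)$. Since $B\subseteq B^*$, this number is at most $T$ with probability at least $1-\delta$.

**Generalization Error:** If $E_j$ has more than $\sqrt s$ violated edges, they make up at least a $1/(n^2\sqrt s)$ fraction of it. Step 1 then misses them with probability at most $\delta/n$. So with probability at least $1-\delta$, the graph $\Gamma$ has at most $k\sqrt s$ violated edges.

A correct table on a reliable view is a candidate for the output. Hence the output also cuts at most $k\sqrt s$ edges. The labeling of $U$ by such a table is determined by its view, its set of cut edges, and one label in each component of $\Gamma$. There are at most $n\,2^T(n^3s+1)^{k\sqrt s}$ of these labelings, and their family is independent of the random labels. Lemma 1 applies.

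**Running Time:** For each $j\notin B$, contract the edges of $E_j$, so that the vertices become the values of view $j$. Discard $j$ if some value carries random labels of both signs. Otherwise the best table on view $j$ is a minimum cut between the positively and negatively labeled values. □

### 4.3. Hardness with Few Rounds

We now show that a number of rounds proportional to $k$ is little better than one. We make many copies of each program $\Pi_{z_i}$ and index them by an address. Only the copy at one secret address can contain positive points. The route to that address consists of random shifts, and a batch of queries can follow only a bounded number of them.

**Theorem 5.** *In Setting H, no polynomial-time learner succeeds with at most $\eta k/3$ rounds and at most $s^{1/2-3\eta}$ labels.*

*Proof.* Suppose such a learner exists. We may enforce its bounds on time, rounds and labels whatever answers it receives. Set
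$$
q=\lfloor s^{1/2-3\eta}\rfloor,\qquad r=\lfloor\eta k/3\rfloor,\qquad M=50q,
$$
$$
\kappa=\Big\lceil\frac1{2\eta}\Big\rceil,\qquad b=\lceil M^{1/\kappa}\rceil,\qquad W=b^\kappa,\qquad P=\kappa(r+1).
$$
For large $s$ we have $2\le b\le s^\eta$, $M\le W\le2^\kappa M$ and $P\le k/3+1/\eta\le k/2$. Obtain $z_1,\dots,z_M$ and $i^*$ as in the proof of Theorem 2.

**The Program:** Addresses are elements of $\mathbb Z_b^\kappa$. In addition to the variables describing $c$, introduce variables $\xi_1,\dots,\xi_P\in\mathbb Z_b$. Let $e_p$ be the unit vector in coordinate $p\bmod\kappa$, and put
$$\pi_0=0,\qquad \pi_p=\pi_{p-1}+\xi_pe_p.$$
For all $i\in[M]$ and all addresses $w$, the program has the following nodes.

- For $0\le p<P$, the node $\mathrm{In}(i,p,w)$ reads $\xi_{p+1}$ and moves to $\mathrm{In}(i,p+1,w+\xi_{p+1}e_{p+1})$.
- There is a copy of $\Pi_{z_i}$ with address $w$, whose start node is $\mathrm{In}(i,P,w)$. Its rejecting arcs go to $\ominus$ and its accepting arcs go to $\mathrm{Out}(P,w)$.
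- For $1\le p\le P$, the node $\mathrm{Out}(p,w)$ reads $\xi_p$ and moves to $\mathrm{Out}(p-1,w-\xi_pe_p)$. Here $\mathrm{Out}(0,w)$ means $\oplus$ if $w=0$ and $\ominus$ otherwise.

The *level* of an In or Out node is $p$. Nodes in the copies have level $P$, and the sinks have level $0$. Following the arcs gives three facts:

- $\mathrm{Out}(p,w)$ is positive exactly when $w=\pi_p$.
- Every node in a copy with address $w\ne\pi_P$ is negative.
- $\mathrm{In}(i,p,w)$ is positive exactly when $w=\pi_p$ and $c(z_i)=1$.

In particular, $x^{(i)}=\mathrm{In}(i,0,0)$ has label $c(z_i)$.

**The Instance:** Apply Lemma 2 and define $D$ by (3). By (2), there are at most $k/2+P\le k$ variables and at most $n/3+Pb+1\le n$ views. Also $Pb^2\le s^{3\eta}$, so
$$
|V|\le MW(Pb^2+s^{4\eta})+WPb^2+2=O_\eta(s^{1-2\eta})\le s.
$$
Thus every assignment gives a two-cluster instance. The predictor chooses the values $\xi_p$ independently and uniformly. The distribution $D$ does not depend on them.

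**A Truncated Oracle:** Regard the random labels as batch $1$ and the query rounds as batches $2,\dots,r+1$. A request for the label of a node *touches* that node. A request for an interior point touches both ends of its arc.

We define an oracle that answers batch $t$ as follows. It treats nodes of level below $\kappa t$ as having their true labels, and all other nodes as negative. It answers for an interior point by applying property 2 of Lemma 2 to these values.

Its answers to batch $t$ depend only on $\xi_1,\dots,\xi_{\kappa t}$ and the bits $c(z_i)$. For nodes, this follows from the three facts above and from $\kappa t\le P$. For an interior point, the variable on the arc matters only if one end is treated as positive. An arc leaving a node of a copy has no such end. An arc that reads $\xi_p$ joins levels $p-1$ and $p$, so it has such an end only if $p\le\kappa t$.

**The Truncation Is Rarely Noticed:** Run the learner with the truncated oracle. Call a request in batch $t$ a *hit* if it touches a node of some level $p\ge\kappa t$ whose address is $\pi_p$. All other nodes at those levels are truly negative. So in the absence of a hit, this run coincides with the run that uses correct labels and the same randomness.

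Fix the concept, the examples $z_i$, the learner's coins and the randomly labeled points. The requests in batch $t$ are then determined by $\xi_1,\dots,\xi_{\kappa(t-1)}$. Condition on these values too. The next $\kappa$ shifts add an independent uniform element to each coordinate of the address. Hence $\pi_p$ is uniform for every $p\ge\kappa t$.

Each request touches at most two nodes, and there are at most $q$ requests. The probability of a hit is therefore at most $2q/W\le0.04$.

**Simulation and Prediction Error:** The run with the truncated oracle is independent of $i^*$, and each answer uses at most one of the bits $c(z_i)$. So the unknown bit $c(z_{i^*})$ is needed with probability at most $q/M=0.02$. The predictor knows all the other bits and all the shifts. It carries out the run, answering arbitrarily if the unknown bit is needed, and otherwise returns $h(x^{(i^*)})$.

Inequality (4) holds for the run with correct labels. The predictor therefore errs with probability less than $0.21+0.04+0.02<1/3$. It runs in time $\mathrm{poly}(s)$, a contradiction. □

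## 5. Hereditary Assumptions

We now turn to arbitrary learning problems. Let $\mathcal P$ be a family of distributions on labeled examples. Call $\mathcal P$ *hereditary* if it contains the empirical distribution of every finite sequence taken from the support of one of its members.

Distribution-free PAC learning and agnostic learning are hereditary. So is every assumption that is checked one example at a time, such as a hard margin or perfect compatibility with a two-sided disjunction.

For such problems, a supervised learner can run an active learner on its own sample, with the test point hidden among the labeled ones. The analysis is a leave-one-out argument. Fix a benchmark class $C$, and let $\mathrm{opt}(Q)$ be the infimum of the errors of its members under $Q$.

**Theorem 6.** *Let $\mathcal P$ be hereditary. Suppose an active learner uses at most $q$ labels, with any number of rounds, and has expected error at most $\mathrm{opt}(Q)+\epsilon$ for every $Q\in\mathcal P$. Suppose its pool size, its running time and the evaluation time of its hypothesis are all at most $t$. Then a supervised learner with $m=\lceil q/\epsilon\rceil$ labeled examples and no unlabeled data has expected error at most $\mathrm{opt}(Q)+2\epsilon$ for every $Q\in\mathcal P$. It takes time $\mathrm{poly}(t,m)$ per prediction.*

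*Proof.* **The Learner:** Insert the test point at a uniformly random index $i^*$ among the $m$ examples. Let $\hat Q$ be the empirical distribution of the resulting $m+1$ labeled points, one of whose labels is unknown. Then $\hat Q\in\mathcal P$.

Draw a pool from $\hat Q$ by sampling indices, and run the active learner on it. If it needs the label of index $i^*$, predict arbitrarily. Otherwise predict with its hypothesis $h$.

**Generalization Error:** Consider the run in which all $m+1$ labels are available. The labeled sequence is i.i.d. and independent of $i^*$, so this run is also independent of $i^*$. It therefore requests the label of $i^*$ with probability at most $q/(m+1)\le\epsilon$. For the same reason, the probability that $h$ errs at index $i^*$ equals
$$
\mathbb E\,\mathsf{err}_{\hat Q}(h)\le\mathbb E\,\mathrm{opt}(\hat Q)+\epsilon\le\mathrm{opt}(Q)+\epsilon .
$$
Adding the two probabilities proves the claim. □

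Consequently, distribution-free lower bounds on the sample size of efficient improper learners also apply to semi-supervised and active learners. The loss is a factor of $2$ in excess error and about $1/\epsilon$ in labels.

## 6. Discussion

Our model makes two assumptions, and they play different roles. The bound on unreliable views is hereditary, so by Theorem 6 it cannot by itself give queries a large advantage. The bound on clusters is not hereditary, because removing examples destroys paths. Those paths let the graph carry out a hard computation, and they also let an active learner locate a violated edge.

The guarantee of Algorithm 1 on the pool uses nothing about views except the colored graph. It holds for any $n$ candidate similarity graphs, of which all but $k$ join only equally labeled points and together leave at most $T$ components. The graphs could come from different metrics or from different data augmentations. Views are a special case, so the conditional lower bounds apply to the general problem of choosing which graphs to trust.

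Some questions remain. Theorem 6 gives a necessary condition for a large computational advantage, and we do not have a characterization of all problems that exhibit one. Our exponents match only when the number of views is a small power of the alphabet size. Our lower and upper bounds on the number of rounds, $\eta k/3$ and $\lceil3/\eta\rceil k$, also differ by a constant factor, and we do not know how the label complexity falls between them.
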